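\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\beta_{\mathtt U}}
\newcommand{\bp}{\beta_{\mathtt P}}
\newcommand{\hu}{\hat\beta_{\mathtt U}}
\newcommand{\hp}{\hat\beta_{\mathtt P}}
\newcommand{\ciu}{c_{\mathtt{IU}}}
\newcommand{\cip}{c_{\mathtt{IP}}}
\allowdisplaybreaks

\begin{document}

\title{Arbitrarily Many Outbreak Thresholds in Coupled Behavioral and SIRI Dynamics near a Critical Protection Incentive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bistable regime of the susceptible-infected-recovered-infected (SIRI) epidemic, one critical size separates the outbreaks that die out from those that persist. We ask whether this remains true when individuals learn to protect themselves, as in the replicator model of Satapathi, Dhar, Hota and Srivastava. We show that the number of thresholds in that model is unbounded. The result holds on a nonempty open set of disease parameters and initial behaviors. Let the loss upon infection $L$ be large, and let outbreaks start in an unexposed population, with sizes between two fixed positive multiples of $1/L$. Suppose that the incentive of infected individuals to adopt protection lies in a window of relative width of order $L^{-7/10}$ around a critical value of order $1/L$. Then, as the outbreak size increases, the number of alternations between eradication and persistence is at least a constant times $L$. The exponent $7/10$ is sharp. The proof follows of order $L$ waves of infection and shows that the phase of the last wave decides the outcome.
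\end{abstract}

\section{Introduction}

When a first infection makes later infections more likely, the fate of a disease can depend on how it is introduced. \citet{pagliara2018} proved this for the susceptible-infected-recovered-infected (SIRI) model. In its bistable regime, an outbreak in an unexposed population dies out if it is smaller than an explicit critical size, and becomes endemic if it is larger. \citet{pagliara2019} extended the analysis to networks. A single critical size is useful because it allows an upper bound on an outbreak to certify eradication.

\citet{satapathi2022} coupled the SIRI model to a protection game, in which susceptible, infected and recovered individuals each follow replicator dynamics. They showed that bistability survives in a reduced model with instantaneous learning, and they observed in simulations that the speed of learning can change the outcome. Related effects are known in other models. \citet{sanchez2026} shows that adaptive contacts can enlarge the endemic basin of a relapse model. \citet{plank2026} show that, under complex contagion of behavior, a more transmissible disease may be eliminated while a less transmissible one persists. In the SIR setting, imitation produces repeated waves \citep{poletti2009}, and \citet{schecter2020} determines the fast-imitation limit of trajectories with finitely many behavioral switches. Simulations show that the final size can be non-monotone in behavioral parameters \citep{glaubitz2020,morsky2023,espinoza2025}. We are not aware of work that asks how many times the outcome can change as the initial outbreak grows.

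In this paper, we ask this question for the unreduced model of \citet{satapathi2022}. Three features of that model act together. Learning by susceptible individuals creates waves. Learning by infected individuals gradually lowers transmission and ends the waves. Compromised immunity then turns a small difference in the number of past infections into the difference between eradication and persistence. That a phase can select an outcome is familiar from coin tossing \citep{keller1986}, separatrix crossing \citep{arnold2006} and phase tipping in ecology \citep{alkhayuon2021}. Here the amplitude and the frequency of the waves both tend to zero before the outcome is decided, so standard averaging does not reach the decisive moment.

Our results require Assumptions (A1)--(A3) of Section~\ref{sec:model}. They concern the regime in which the normalized ratio $\delta$ of protection cost to infection loss is small, and both the outbreak size and the incentive of infected individuals are of order $\delta$. First, we show in Section~\ref{sec:main} that there are at least a constant times $1/\delta$ outbreak thresholds when this incentive lies in a critical window of relative width of order $\delta^{7/10}$. The same lower bound holds for alternations in the learning speed of uninfected individuals. Second, we show that the order of this width is exact. Finally, we verify the assumptions in Section~\ref{sec:example} for a family of parameters, and for the disease parameters of the bistable simulations of \citet{satapathi2022} when $40\%$ of the infected are initially unprotected.

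\section{Coupled SIRI Epidemic and Replicator Model in the Bistable Regime}
\label{sec:model}

Let $s$, $y$ and $r$ be the susceptible, infected and recovered proportions, with $s+y+r=1$. Let $z_S$, $z_I$ and $z_R$ be the unprotected fractions of these groups. We abbreviate $z=z_I$ and set
\[
b=\bp+(\bu-\bp)z,\qquad h=\hp+(\hu-\hp)z,\qquad \phi(\zeta)=\alpha+(1-\alpha)\zeta .
\]
Thus $b$ and $h$ are the rates of infection and reinfection, and protection multiplies the risk of an uninfected individual by $\alpha\in(0,1)$. With recovery rate $\gamma$, protection cost $c>0$ and loss upon infection $L>0$, the model of \citet{satapathi2022} is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot s&=-b\phi(z_S)sy, & \dot z_S&=z_S(1-z_S)\big(c-L(1-\alpha)by\big),\\
\dot y&=\big(b\phi(z_S)s+h\phi(z_R)r-\gamma\big)y,\qquad & \dot z&=-(\ciu-\cip)z(1-z),\\
\dot r&=\big(\gamma-h\phi(z_R)r\big)y, & \dot z_R&=z_R(1-z_R)\big(c-L(1-\alpha)hy\big).
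\end{aligned}
\end{equation}
Here $\ciu-\cip>0$ is the incentive of infected individuals to adopt protection. Throughout, immunity is compromised and the model is in its bistable regime:
\begin{equation}\label{eq:bistable}
0<\bp<\gamma<\hp\le\hu,\qquad \bp<\bu<\hu .
\end{equation}
In particular $h>b$. We define
\[
\delta:=\frac{c}{(1-\alpha)L},\qquad \kappa:=\frac{\ciu-\cip}{\delta},\qquad r_c:=\frac{\gamma-\bp}{\hp-\bp}.
\]

\begin{lemma}[The two outcomes]\label{lem:outcomes}
If $y(0)>0$ and $z_S(0),z(0),z_R(0)\in(0,1)$, exactly one of the following holds:
\begin{enumerate}
\item Eradication: $y(t)\to0$, and $s(t)\ge1-r_c$ for all $t$;
\item Persistence: $s(t)\to0$, and $\limsup y(t)\ge\min\{\delta/\hp,\,1-\gamma/\hp\}$.
\end{enumerate}
In particular, the disease persists if $r(t)>r_c$ at some time.
\end{lemma}

\begin{proof}
We have $z\to0$, and $s$ decreases to a limit $s_\infty$. If $y\to0$, then $z_S,z_R\to1$ and $\dot y/y\to(\hp-\bp)(1-r_c-s_\infty)$. This limit cannot be positive. If $y\not\to0$, then $\int y\,dt=\infty$ because $\dot y$ is bounded, so $s\to0$. If $\limsup y$ were below the stated minimum, we would have $z_R\to1$ and $\liminf\dot y/y>0$, which is impossible.
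\end{proof}

Given a one-parameter family of solutions, a \emph{threshold} is a parameter value every neighborhood of which contains both outcomes.

\begin{remark}
Suppose that $z_S$ and $z_R$ are held at a common constant. With $n=1-s$, we get $\dot n=\phi b(1-n)y$ and $\dot y=[\phi b(1-n)+\phi h(n-y)-\gamma]y$. This system is cooperative since $h>b$, so solutions with $r(0)=0$ are ordered by $y(0)$. There is then at most one threshold in $y(0)$, however $z$ evolves.
\end{remark}

\subsection{Slow Dynamics and Assumptions}

Fix $z(0)=z_0$ and $r(0)=0$. Let $\sigma=\delta t$, and let a prime on a function of $\sigma$ denote $d/d\sigma$. Susceptible individuals are indifferent at $y=\delta/b$, where recovered individuals prefer protection. This suggests the slow system
\begin{equation}\label{eq:slow}
z'=-\kappa z(1-z),\qquad \bar r'=m(z,\bar r):=\frac{\gamma-\alpha h\bar r}{b},\qquad \bar r(0)=0 .
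\end{equation}
The growth rate of a small infection, when susceptible individuals are unprotected and recovered individuals are protected, is
\[
a(z,r):=b(1-r)+\alpha hr-\gamma ,
\]
and $a_z>0$ for $r<1$. Along \eqref{eq:slow}, put $A(\sigma):=a(z,\bar r)$ and $D(\sigma):=(1-\alpha)b(1-\bar r)$. Let $z_c>0$ solve the linear equation $a(z_c,r_c)=0$. Finally, let $\Delta:=(\bu-\bp)(1-r_c)+(\hu-\hp)r_c$, so that
\begin{equation}\label{eq:Delta}
b(1-r)+hr-\gamma=\Delta z-(h-b)(r_c-r).
\end{equation}
Our first assumption is
\begin{itemize}
\item[(A1)] $z_c<z_0<1$ and $\alpha(\gamma+\Delta z_0)<\gamma$.
\end{itemize}
By \eqref{eq:Delta}, it gives $m>0$ and $a<(1-\alpha)b(1-r)$ on $[0,z_0]\times[0,r_c]$. Since $(bm)'\ge-\alpha hm$, the function $m$ stays positive along \eqref{eq:slow}. From $d\bar r/dz=-m/(\kappa z(1-z))$, we get $\partial_\kappa\bar r<0$ at each fixed $z<z_0$. The value of $\bar r$ at $z_c$ exceeds $r_c$ for small $\kappa$ and tends to $0$ as $\kappa\to\infty$. Hence there is a unique $\kappa^*$ for which \eqref{eq:slow} passes through $(z_c,r_c)$, say at time $\sigma^*$. We also assume
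\begin{itemize}
\item[(A2)] for $\kappa=\kappa^*$, we have $A'<0$ on $[0,\sigma^*]$;
\item[(A3)] $\displaystyle \Delta\log\frac1{1-z_c}<(1-\alpha)\hp r_c\int_{z_c}^{z_0}\frac{h-b}{b}\,\frac{dz}{z(1-z)}$.
\end{itemize}
Assumptions (A1) and (A2) say that protection by susceptible individuals is sufficient to contain the disease, and is needed to a decreasing extent until time $\sigma^*$. Assumption (A3) prevents a rebound when recovered individuals later abandon protection. All three are open conditions that do not involve the costs.

For $\kappa$ near $\kappa^*$, let $\sigma^*=\sigma^*(\kappa)$ be the first zero of $A$, and set
\[
R(\kappa):=\bar r(\sigma^*),\qquad \sigma_R:=\int_0^{\sigma^*}\frac hb\,d\sigma>\sigma^*.
\]
These are smooth in $\kappa$, and $R(\kappa^*)=r_c$. Viewing $\bar r$ as a function of $(z,\kappa)$, implicit differentiation gives $dR/d\kappa=a_z\,\partial_\kappa\bar r/(A'/z')<0$. At $\kappa^*$, a change of variables turns (A3) into $\Delta\int_{\sigma^*}^\infty z\,d\sigma<(1-\alpha)\hp r_c(\sigma_R-\sigma^*)$. We can therefore fix a compact interval $U$ with $\kappa^*$ in its interior, and a number $\sigma_3$, with the following properties for all $\kappa\in U$. We have $dR/d\kappa<0$, we have $A'<0$ and $A<D$ on $[0,\sigma^*]$, and
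\begin{equation}\label{eq:sigma3}
\sigma^*<\sigma_3<\sigma_R,\qquad \Delta\int_{\sigma^*}^\infty z\,d\sigma<(1-\alpha)\hp R\,(\sigma_3-\sigma^*).
\end{equation}

\subsection{Waves of Infection on the Faster Timescale}

Introduce
\[
u=\log\frac{z_S}{1-z_S},\qquad u_R=\log\frac{z_R}{1-z_R},\qquad v=\log\frac{by}{\delta},\qquad w=1-z_S=\frac1{1+e^u}.
\]
Without approximation, \eqref{eq:model} gives
\begin{subequations}\label{eq:exact}
\begin{align}
\dot u&=c(1-e^v),\qquad \dot u_R=c\big(1-(h/b)e^v\big),\label{eq:u}\\
\dot v&=a(z,r)-(1-\alpha)b(1-r)w-\delta\phi(z_S)e^v+\delta b'/b+(1-\alpha)hz_Rr,\label{eq:v}\\
\dot r&=\delta e^v\big[m(z,r)-(1-\alpha)(h/b)z_Rr\big].\label{eq:r}
\end{align}
\end{subequations}
Freezing $\sigma<\sigma^*$ and setting $r=\bar r$ and $z_R=\delta=0$ yields the Hamiltonian system $\dot u=-E_v$, $\dot v=E_u=A-Dw$, where
\begin{equation}\label{eq:E}
E(u,v,\sigma)=cK(v)+Au+DW(u),\qquad K(v)=e^v-1-v,\qquad W(u)=\log(1+e^{-u}).
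\end{equation}
Its orbits are closed and run counterclockwise around $(u_*,0)$, where $u_*=\log((D-A)/A)$. Let $\Omega(I,\sigma)$ be the region of area $I$ enclosed by an orbit, and let $P(I,\sigma)$ be the period of that orbit.

We write $y(0)=\delta Y_0/b(z_0)$ and collect the remaining data in
\[
\xi=(Y_0,z_S(0),z_R(0),c)\in(0,\infty)\times(0,1)^2\times(0,\infty).
\]
Given $\delta$ and $\xi$, the loss is $L=c/((1-\alpha)\delta)$. By \eqref{eq:u}, $c$ is then the learning speed of uninfected individuals. Let $\Xi$ be the set of $\xi$ that do not start at the center, that is, $(Y_0,z_S(0))\ne(1,1-A(0)/D(0))$. For $\xi\in\Xi$, let $\bar I(0)$ be the area enclosed by the orbit through $(u(0),v(0))$, and define
\begin{equation}\label{eq:avg}
\bar I'=-\iint_{\Omega(\bar I,\sigma)}\phi(1-w)\,e^v\,du\,dv,\qquad
\Phi(\xi,\kappa):=\int_0^{\sigma^*}\frac{d\sigma}{P(\bar I(\sigma),\sigma)} .
\end{equation}
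We will see that the number of waves is asymptotic to $\Phi/\delta$.

All estimates below are uniform in $\kappa\in U$ and in $\xi$ in a compact set $\mathcal K\subset\Xi$. The letter $C$ denotes positive constants that may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$. We write $x=\sigma^*-\sigma$ for the remaining slow time. On $[0,\sigma^*)$ we have $A\asymp x$ and $D\asymp D-A\asymp1$.

\begin{proposition}[Period and amplitude of the averaged waves]\label{prop:frozen}
Under (A1)--(A3):
\begin{enumerate}
\item $\bar I\asymp1$ on $[0,\sigma^*)$. On the boundary of $\Omega(\bar I(\sigma),\sigma)$, we have $|v|\le C$ and $|u|\le Cx^{-1/3}$, and also $E\asymp x^{2/3}$ for small $x$.
\item $\Phi$ is continuous, and $0<\Phi\le\frac{\sqrt c}{2\pi}\int_0^{\sigma^*}\sqrt A\,d\sigma$. For fixed $c$ and $\kappa$, it is a strictly decreasing function of the initial energy $E(u(0),\log Y_0,0)$.
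\end{enumerate}
\end{proposition}

Appendix~\ref{app:frozen} contains the proof.

\section{Outbreak Thresholds under Timescale Separation}
\label{sec:main}

\begin{theorem}[Alternation of outcomes in a critical window]\label{thm:main}
Assume \eqref{eq:bistable} and (A1)--(A3), and let $r(0)=0$ and $z(0)=z_0$. There are numbers $\kappa_\delta=\kappa^*+O(\sqrt\delta)$ with the following property. For each compact $\mathcal K\subset\Xi$, there are constants $0<C_1<C_2$ such that, for small $\delta$ and $\kappa\in U$:
\begin{enumerate}
\item if $|\kappa-\kappa_\delta|\le C_1\delta^{7/10}$, every fixed continuous path in $\mathcal K$ from $\xi_0$ to $\xi_1$ has at least
\[
\frac{2\,|\Phi(\xi_1,\kappa^*)-\Phi(\xi_0,\kappa^*)|-o(1)}{\delta}
\]
thresholds, where $o(1)\to0$ as $\delta\to0$, uniformly in such $\kappa$;
\item if $\kappa\ge\kappa_\delta+C_2\delta^{7/10}$, the disease is eradicated for all $\xi\in\mathcal K$;
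\item if $\kappa\le\kappa_\delta-C_2\delta^{7/10}$, the disease persists for all $\xi\in\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Outbreak size and learning speed]\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item Fix $c>0$, $z_S(0),z_R(0)\in(0,1)$ and $0<Y_1<Y_2$. There is $k>0$ such that, for all large $L$ and $|\kappa-\kappa_\delta|\le k\delta^{7/10}$, the interval $Y_1\le Y_0\le Y_2$ contains at least $kL$ thresholds.
\item Fix $(Y_0,z_S(0),z_R(0),c_2)\in\Xi$. There are $c_1\in(0,c_2)$ and $k>0$ such that, for all small $\delta$ and $|\kappa-\kappa_\delta|\le k\delta^{7/10}$, the interval $c_1\le c\le c_2$ contains at least $k/\delta$ thresholds. Here $\delta$ and $\kappa$ stay fixed as $c$ varies.
\end{enumerate}
\end{corollary}

\begin{proof}
The initial energy is strictly monotone in $Y_0$ on each side of $1$. By Proposition~\ref{prop:frozen}, so is $\Phi$. Apply Theorem~\ref{thm:main} to a compact subinterval of $[Y_1,Y_2]$ that avoids $1$, and recall that $1/\delta=(1-\alpha)L/c$. The second statement follows because $\Phi>0$ and $\Phi\to0$ as $c\to0$.
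\end{proof}

\begin{remark}
The exponent can be read off as follows. The waves have relative amplitude of order $x^{1/3}$ and duration of order $x^{-2/3}$. The remaining time is $x/\delta$, so the last wave occurs at $x\asymp\delta^{3/5}$ and has relative amplitude of order $\delta^{1/5}$. The subsequent decline infects a further proportion of order $\delta^{1/2}$. The phase of the last wave changes this proportion by an amount of order $\delta^{1/2+1/5}$.
\end{remark}

The theorem rests on three propositions, one for each stage of the epidemic. They are stated under its assumptions and proved in Appendix~\ref{app:main}.

\subsection{Epidemic Evolution during the Waves}

Let $t^*=\sigma^*/\delta$. For $\eta\in(0,1]$, let $t_1=t^*-\eta\delta^{-2/5}$. Let $\psi(t)$ be a continuous polar angle of the vector $(u-u_*,v)$.

\begin{proposition}[Amplitude and phase]\label{prop:waves}
There are $C,\lambda>0$, independent of $\eta$, such that the following hold for each fixed $\eta$ and small $\delta$:
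\begin{enumerate}
\item at time $t_1$, we have $u>0$, $\ \lambda A\delta^{-1/5}\le E\le C\delta^{2/5}$ and $|r-\bar r|\le C\delta^{4/5}$;
\item $u_R(t)\le(c/\delta)(\sigma-\sigma_R+o(1))$, uniformly for $t\ge t_1$;
\item $(u,v)\neq(u_*,0)$ on $[0,t_1]$, and $\delta\,(\psi(t_1)-\psi(0))=2\pi\Phi(\xi,\kappa)+o(1)$.
\end{enumerate}
\end{proposition}

\subsection{Epidemic Evolution during and after the Last Wave}

Let $t_2=t^*+\delta^{-1/2}\log(1/\delta)$.

\begin{proposition}[Effect of the last phase]\label{prop:last}
There is a smooth function $\Gamma$ on $U$, independent of $\mathcal K$, with the following property. Put $\rho_\delta(\kappa)=R(\kappa)+\sqrt\delta\,\Gamma(\kappa)$. One can fix $\eta$ and $k>0$ such that, for small $\delta$:
\begin{enumerate}
\item at time $t_2$, we have $|r-\rho_\delta|\le C\delta^{7/10}$, $\ y\le\delta^3$ and $a(z,r)\le-\sqrt\delta$;
\item if $\psi(t_1)\equiv0\pmod{2\pi}$, then $r(t_2)\ge\rho_\delta+k\delta^{7/10}$;
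\item if $\psi(t_1)\equiv-\pi/2\pmod{2\pi}$, then $r(t_2)\le\rho_\delta-k\delta^{7/10}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Absence of resurgence]\label{prop:tail}
Fix $k'>0$. For small $\delta$, if $r(t_2)\le r_c-k'\delta^{7/10}$, then the disease is eradicated.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\delta$, we have $-d\rho_\delta/d\kappa\asymp1$ on $U$. Hence the equation $\rho_\delta(\kappa_\delta)=r_c$ has a unique solution in $U$, and $\kappa_\delta=\kappa^*+O(\sqrt\delta)$. For large $C_2$, statements 2 and 3 follow from Proposition~\ref{prop:last}(1), Proposition~\ref{prop:tail} and Lemma~\ref{lem:outcomes}.

For statement 1, choose $C_1$ so that $|\rho_\delta(\kappa)-r_c|\le\frac k2\delta^{7/10}$ in the window. If $\psi(t_1)\in2\pi\mathbb Z$, then $r(t_2)>r_c$ and the disease persists. If $\psi(t_1)\in2\pi\mathbb Z-\pi/2$, then $r(t_2)<r_c-\frac k4\delta^{7/10}$ and it is eradicated. Both inequalities are strict, so nearby points of the path have the same outcome.

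Choose $\psi(0)$ continuously along the path. It does not depend on $\delta$ or $\kappa$. By Proposition~\ref{prop:waves}(3), $\psi(t_1)$ is then continuous along the path. Since $\kappa\to\kappa^*$, its values at the endpoints differ by
\[
\frac{2\pi}{\delta}\big(\Phi(\xi_1,\kappa^*)-\Phi(\xi_0,\kappa^*)+o(1)\big).
\]
Consider the first points at which $\psi(t_1)$ reaches the successive intermediate levels in $2\pi\mathbb Z\cup(2\pi\mathbb Z-\pi/2)$. Their outcomes alternate, so a threshold lies strictly between any two consecutive points.
\end{proof}

\section{Numerical Values Satisfying the Assumptions}
\label{sec:example}

We use the identity
\begin{equation}\label{eq:Aprime}
A'=-\kappa z(1-z)a_z+(\alpha h-b)m .
\end{equation}

\subsection{A Setting with Moderately Effective Protection}

We take the disease parameters of the bistable simulations of \citet{satapathi2022}. Those simulations start from $z_0=0.5$, whereas we use $z_0=0.4$.
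\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\bp$&$\bu$&$\hp$&$\hu$&$\gamma$&$\alpha$&$z_0$\\\hline
$0.12$&$0.35$&$0.25$&$0.4$&$0.14$&$0.6$&$0.4$\\\hline
\end{tabular}
\end{center}
Here $r_c=2/13$, $\Delta=2.83/13$ and $z_c=20/271$. Since $\alpha(\gamma+\Delta z_0)<0.137$, (A1) holds.

On $[z_c,z_0]\times[0,r_c]$ we have $0.5<m<1.1$, $a_z>0.2$, $z(1-z)>0.06$ and $\alpha h-b<0.03$. Thus $\sigma^*<4/13$. Since $\kappa^*\sigma^*=\log(251/30)>2$, we get $\kappa^*>6$. By \eqref{eq:Aprime}, $A'<-0.072+0.033<0$, which is (A2).

The left side of (A3) is less than $0.23/13$. Since $(h-b)/(1-z)\ge0.13$, the right side is at least
\[
\frac{0.2}{13}\int_{z_c}^{z_0}\frac{13\,dz}{z(12+23z)}=\frac{0.2}{12}\log\frac{185.6}{53}>\frac{0.27}{13}.
\]
Hence (A3) holds, and Theorem~\ref{thm:main} applies to these values and to all nearby ones.

\subsection{A Setting with Highly Effective Protection}

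Suppose that \eqref{eq:bistable} holds and that
\[
\alpha\hp\le\bp,\qquad \alpha\hu<\gamma<\bu(1-r_c)+\alpha\hu r_c .
\]
Then (A1)--(A3) hold for every $z_0<1$ close enough to $1$. Indeed, the last inequality says that $z_c<1$, and $\gamma+\Delta z_0\le\hu$ gives the rest of (A1). We also have $\bu>\gamma>\alpha\hu$, so $b\ge\alpha h$ and \eqref{eq:Aprime} gives (A2). The integral in (A3) diverges as $z_0\to1$.

\section{Conclusion}

Replicator learning can destroy the single outbreak threshold of the bistable SIRI epidemic. Under (A1)--(A3), for large $L$ and in a critical window of incentives whose relative width has order $L^{-7/10}$, the number of thresholds grows at least linearly in $L$. In that window, making the outbreak smaller or making uninfected individuals learn faster can turn eradication into persistence.

The count is a lower bound, and we have not proved a matching upper bound. The results are asymptotic and give no explicit value of $L$ beyond which they apply. They also concern an infinite population. Persistent trajectories in the window pass through very low prevalence, where a finite population could lose the infection by chance. It would be interesting to know how many thresholds remain at a given population size.

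\appendix

\section{Proofs omitted from Section~\ref{sec:model}}
\label{app:frozen}

If $A<D/2$, then $E_u<0$ for $u\le0$, and so $E\ge D\log2$ there. Hence, when $x$ and $E$ are small, all three terms of \eqref{eq:E} are nonnegative and
\begin{equation}\label{eq:elem}
0<u\le E/A,\qquad |v|\le C\sqrt E .
\end{equation}
For small $x$ we also have
\begin{equation}\label{eq:min}
e^{-u_*}\le CA,\qquad 0<\min_{u,v}E=Au_*+DW(u_*)\le CA\log(1/x).
\end{equation}
We write $H=E-\min_{u,v}E$.

\subsection{Proof of Proposition~\ref{prop:frozen}}

\begin{proof}
\textbf{Statement 1.} Since $|E_u|\le D$, the set $\{H\le H_0\}$ contains the rectangle given by $|u-u_*|\le H_0/(2D)$ and $cK(v)\le H_0/2$. As $\bar I\le\bar I(0)$, both $H$ and $|v|$ are therefore bounded on $\Omega(\bar I,\sigma)$. Thus $\bar I'\ge-C\bar I$, and $\bar I\asymp1$.

We have $E_u<A$ everywhere. For small $x$, we also have $|E_u|\ge A/2$ when $|u-u_*|\ge1$. So, for bounded $H_0$, the area of $\{H\le H_0\}$ lies between $H_0^{3/2}/(CA)$ and $C\sqrt{H_0}\,(1+H_0/A)$. An area of order one forces $H_0\asymp x^{2/3}$. The remaining claims follow from \eqref{eq:elem} and \eqref{eq:min} for small $x$, and from compactness otherwise.

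\smallskip\noindent
\textbf{Statement 2.} We show that $P$ increases strictly with $I$. The criterion we use is due to \citet{schaaf1985}, and we include the argument. Let $F$ be either $cK(v)$ or $Au+DW(u)-\min E$, and let $f=F'$. In this paragraph, primes denote derivatives in the argument of the function. We have $f'>0$. The quantity $5f''^2-3f'f'''$ equals $2f'^2$ in the first case and $2f'^2(1-w(1-w))$ in the second, so it is positive. Let $g$ be the smooth increasing function with $F(g(\zeta))=\zeta^2/2$. Differentiation gives
\[
g'''=g'Z/f^4,\qquad Z:=2F(3f'^2-ff'')-3f^2f',
\]
and
\[
\big(Z(f')^{-5/3}\big)'=\tfrac23Ff\,(f')^{-8/3}\,(5f''^2-3f'f''').
\]
Since $Z$ vanishes at the minimum of $F$, it is positive elsewhere. Hence $g'$ is strictly convex, and $\tilde g(\zeta)=g'(\zeta)+g'(-\zeta)$ is strictly increasing for $\zeta>0$. The period is the derivative of area with respect to energy. In polar coordinates, this gives
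\[
P=\int_0^{\pi/2}\tilde g_1\big(\sqrt{2H}\cos\theta\big)\,\tilde g_2\big(\sqrt{2H}\sin\theta\big)\,d\theta ,
\]
where the indices refer to the two choices of $F$. So $P$ increases strictly with $H$, and hence with $I$.

In particular, $P$ exceeds the linearized period $2\pi/\sqrt{cA(1-A/D)}$. This gives the bound on $\Phi$, and continuity follows by dominated convergence. Solutions of the scalar equation in \eqref{eq:avg} are strictly ordered by their initial values, so $\Phi$ decreases strictly with the initial energy.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:main}}
\label{app:main}

Several steps below are continuity arguments: we assume a bound on a maximal time interval and then derive a strictly better one. The required smallness of $\delta$ may depend on every constant chosen earlier. We first control $r$ and $z_R$. Let $\bar m=m(z,\bar r)$, and define $\chi$ by
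\begin{equation}\label{eq:chi}
r=\bar r+\delta(\chi-\bar mu/c).
\end{equation}
Then \eqref{eq:v} becomes
\begin{equation}\label{eq:Lambda}
\dot v=A-Dw+\Lambda,\qquad \Lambda=\delta\Lambda_0(u,\sigma,\chi)-\delta\phi(1-w)e^v+(1-\alpha)hz_Rr,
\end{equation}
where $\Lambda_0=b'/b+(\alpha h-b\phi(1-w))(\chi-\bar mu/c)$.

\begin{lemma}[Slow variables]\label{lem:slow}
Suppose that $|v|\le M$ and $|u|\le M\min\{x^{-1/3},\delta^{-1/5}\}$ on an interval $[0,\tau]$ with $\tau<t^*$. Then, on this interval and with constants depending on $M$,
\begin{gather*}
u_R=-\frac c\delta\int_0^\sigma\Big(\frac hb-1\Big)d\sigma+O(1+|u|),\qquad z_Rr\le C\delta e^{-t/C},\\
|\chi|\le C,\qquad |\dot\chi|+|\Lambda|\le C\delta(1+|u|).
\end{gather*}
\end{lemma}

\begin{proof}
The hypothesis gives $\delta\int_0^\tau|u|\,dt\le C$. By \eqref{eq:u}, $\dot u_R=c(1-h/b)+(h/b)\dot u$, and integration by parts gives the first claim. Now $u$ is bounded for $t\le t^*/2$, and $|u|\le M\delta^{-1/5}=o(t)$ afterwards. Hence $z_R\le Ce^{-t/C}$. Together with $r\le C\delta t$, this gives the second claim. Differentiating \eqref{eq:chi} yields
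\[
\dot\chi=e^v\big[m(z,r)-\bar m-(1-\alpha)(h/b)z_Rr\big]+\delta\bar m'u/c=O\big(\delta(1+|\chi|+|u|)\big).
\]
Gronwall's inequality bounds $\chi$, and the last claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:waves}}

\begin{proof}
We use a small constant $x_0$ and a large constant $N\ge1$, both chosen in Step 2.

\smallskip\noindent
\textbf{Step 1: $x\ge x_0$.} This step is single-frequency averaging \citep[Chapter~6]{arnold2006}, and its constants may depend on $x_0$. Let $I(u,v,\sigma)$ be the area enclosed by the frozen orbit through $(u,v)$. Let $\theta$ be the angle that advances at rate $2\pi/P$ along that orbit and vanishes on the ray $\{v=0,\ u>u_*\}$. While $\bar I/2\le I\le2\bar I$, the state stays in a compact set and Lemma~\ref{lem:slow} applies. Therefore
\[
\dot I=\delta F(I,\theta,\sigma,\chi)+O(\delta e^{-t/C}),\qquad \dot\theta=2\pi/P+O(\delta),\qquad \dot\chi=O(\delta),
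\]
with $F=I_\sigma+I_v\,(\Lambda_0-\phi(1-w)e^v)$.

We compute the mean $\bar F$ over $\theta$. Differentiating the enclosed area gives $I_\sigma=PE_\sigma-\oint E_\sigma\,dt$, which has mean zero. Also $I_v=PE_v$, which equals $-P\dot u$ along the frozen flow. Hence $\bar F=-\oint(\Lambda_0-\phi(1-w)e^v)\,du$. Since $\Lambda_0$ does not depend on $v$, Green's theorem shows that $\bar F$ is the right side of the equation for $\bar I$ in \eqref{eq:avg}.

Let $S$ be the periodic solution of $(2\pi/P)S_\theta=F-\bar F$ with mean zero. Then
\[
\frac{d}{dt}(I-\delta S)=\delta\bar F(I,\sigma)+O(\delta^2+\delta e^{-t/C}).
\]
Gronwall's inequality gives $I=\bar I+O(\delta)$, which closes the continuity argument. The angles $\theta$ and $\psi$ both take values in $(0,2\pi)$ off the above ray, so their increments along a trajectory differ by at most $4\pi$. Thus, for $x\ge x_0$,
\begin{equation}\label{eq:phase}
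\delta\,(\psi(t)-\psi(0))=2\pi\int_0^\sigma\frac{d\sigma}{P(\bar I,\sigma)}+O(\delta).
\end{equation}

By Proposition~\ref{prop:frozen}(1), there are constants $M,Q_1,Q_2>0$, \emph{independent of small $x_0$}, with the following property for small $\delta$. The hypothesis of Lemma~\ref{lem:slow} holds for $x\ge x_0$, and $Q:=EA^{-2/3}$ lies in $[2Q_1,Q_2/2]$ at $x=x_0$.

\smallskip\noindent
\textbf{Step 2: $N\delta^{3/5}\le x\le x_0$.} The constants in this step do not depend on $x_0$ or $N$. While $Q_1\le Q\le Q_2$, \eqref{eq:elem} and Lemma~\ref{lem:slow} give
\[
0<u\le Cx^{-1/3},\qquad |v|\le Cx^{1/3},\qquad |\Lambda|\le C\delta x^{-1/3}.
\]
Consequently,
\begin{align}
\dot E&=c(e^v-1)\Lambda+\delta A'u+\delta D'W=\delta A'u+O(\delta),\label{eq:Edot}\\
\dot Q&=\frac{\delta A'}{3A^{5/3}}\,(3Au-2E)+O(\delta x^{-2/3}).\label{eq:Qdot}
\end{align}
We show that $3Au-2E$ is nearly a total derivative. Since $v(e^v-1)=2K(v)+O(x)$ and $|u\Lambda|\le C\delta x^{-2/3}\le Cx$,
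\[
\frac d{dt}(uv)=-cv(e^v-1)+Au-Duw+u\Lambda=3Au-2E+D(2W-uw)+O(x).
\]
Let $\ell=\log(1/x)$. For $u>0$ we have $W\le e^{-u}\le2w$. Treating $u\le\ell$ and $u\ge\ell$ separately gives $(1+u)w\le2\ell(w+x)$. By \eqref{eq:Lambda}, $Dw\le Cx-\dot v$. It follows that
\[
\Big|3Au-2E-\frac d{dt}(uv)\Big|\le C\ell\,(Cx-\dot v).
\]
Insert this in \eqref{eq:Qdot} and integrate, using $\delta\,dt=-dx$. There are three contributions.
\begin{itemize}
\item Since $|uv|\le C$, integration by parts bounds the term with $d(uv)/dt$ by $C\delta x^{-5/3}\le CN^{-5/3}$.
\item Since $|v|\le Cx^{1/3}$, integration by parts bounds $\big|\int\delta x^{-5/3}\ell\,\dot v\,dt\big|$ by $C\delta x^{-4/3}\ell\le C\delta^{1/5}\log(1/\delta)$.
\item The other terms contribute at most $C\int_0^{x_0}x^{-2/3}\ell\,dx\le Cx_0^{1/3}\log(1/x_0)$.
\end{itemize}
Fix $x_0$ small and $N$ large. Then, for small $\delta$, $Q$ changes by less than $Q_1/2$. So $Q_1\le Q\le Q_2$ throughout this step.

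\smallskip\noindent
\textbf{Step 3: $\eta\delta^{3/5}\le x\le N\delta^{3/5}$.} The constants may now depend on $x_0$ and $N$, but not on $\eta$. This step lasts at most $N\delta^{-2/5}$ units of time. At its start, $E\le C_0\delta^{2/5}$ and $E/A\ge2\lambda\delta^{-1/5}$ for some $C_0,\lambda>0$.

While $E\le2C_0\delta^{2/5}$, we have $u>0$ and $|v|\le C\delta^{1/5}$. Integrating \eqref{eq:u} gives $u\le C\delta^{-1/5}$. So Lemma~\ref{lem:slow} applies, $|\Lambda|\le C\delta^{4/5}$, and \eqref{eq:Edot} remains valid. Since $A'u<0$, the energy increases by at most $C\delta^{3/5}$, which closes the continuity argument. Moreover $Au\le E$, so
\[
\frac d{dt}\frac EA=\frac{\delta A'(Au-E)}{A^2}+O(\delta/x)\ge-C\delta/x .
\]
Hence $E/A\ge2\lambda\delta^{-1/5}-C\log(N/\eta)\ge\lambda\delta^{-1/5}$. Together with \eqref{eq:chi}, this proves statement 1. Statement 2 follows from Lemma~\ref{lem:slow} at time $t_1$ and from $\dot u_R\le c$.

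\smallskip\noindent
\textbf{Step 4: the phase.} In Steps 2 and 3, the lower bounds on $E$ and \eqref{eq:min} give $H\ge E/2\ge x/C$, provided that $x_0$ was chosen small enough. Let $\varrho$ be the length of $(u-u_*,v)$. Since $H\le C\varrho^2$, we have $\varrho\ge\sqrt x/C>0$. The frozen vector field has length at most $C\varrho$, and $|\dot u_*|+|\Lambda|\le C\delta/x$. Therefore
\[
|\dot\psi|\le C+C\delta x^{-3/2}\le C+C\eta^{-3/2}\delta^{1/10}\le C .
\]
For any fixed $x_1\in(0,x_0)$, the times with $x\le x_1$ thus contribute at most $Cx_1$ to $\delta(\psi(t_1)-\psi(0))$. Apply \eqref{eq:phase} with $x_1$ in place of $x_0$. Letting $\delta\to0$ and then $x_1\to0$ proves statement 3.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:last}}

\begin{proof}
The constants $C$ do not depend on $\eta$. Evaluate the following quantities on the slow solution at $\sigma^*$:
\[
m_*=\bar m>0,\qquad D_*=D,\qquad p=-a_zz'>0,\qquad q=(b-\alpha h)m_* .
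\]
Then $p+q=-A'(\sigma^*)>0$. Fix $\mu,\epsilon_0>0$ such that $p+q\zeta\ge\mu$ for $0\le\zeta\le e^{2\epsilon_0}$. Rescale by
\[
T=\sqrt\delta\,(t-t^*),\qquad r=R+\sqrt\delta\,m_*X .
\]
The times $t_1$ and $t_2$ become $T_1=-\eta\delta^{1/10}$ and $T_2=\log(1/\delta)$. By Proposition~\ref{prop:waves}, we have $X(T_1)=T_1+O(\delta^{3/10})$ and $v(T_1)=O(\delta^{1/5})$, and $z_R\le\delta$ on $[T_1,T_2]$. While $v\le\epsilon_0$, \eqref{eq:r} gives $|X|\le C(1+|T|)$. Taylor expansion of \eqref{eq:exact} then yields
\begin{equation}\label{eq:layer}
\begin{aligned}
\frac{dX}{dT}&=e^v\big[1+O(\sqrt\delta\,(1+|T|))\big],\\
\frac{dv}{dT}&=-pT-qX-\delta^{-1/2}(1-\alpha)b(1-r)w+O\big(\sqrt\delta\,(1+T^2)\big).
\end{aligned}
\end{equation}

\smallskip\noindent
\textbf{Step 1: decay of prevalence.} While $v\le\epsilon_0$, we have $0\le dX/dT\le e^{2\epsilon_0}$. Hence $pT+qX\ge\mu T-C\delta^{1/10}$. Dropping the negative term containing $w$ in \eqref{eq:layer} and integrating, we obtain
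\begin{equation}\label{eq:gauss}
v\le C\delta^{1/5}-\mu T^2/4 .
\end{equation}
This closes the continuity argument on $[T_1,T_2]$. At $T_2$ we get $y\le\delta^3$ and $a(z,r)=\sqrt\delta\,(-pT_2-qX+o(1))\le-\sqrt\delta$.

\smallskip\noindent
\textbf{Step 2: remaining protection.} Let $J(T)=\int_{t_1}^{t}w\,dt$. We claim that $J(T_2)\le C\delta^{1/5}$. By \eqref{eq:gauss}, there is $\hat T=C\delta^{1/10}$ such that $v\le-\delta^{1/5}$ on $[\hat T,T_2]$.

The interval $[T_1,\hat T]$ has length $O(\delta^{-2/5})$ in the variable $t$. On it, $\sigma-\sigma^*$ and $r-R$ are $O(\delta^{3/5})$, so \eqref{eq:v} gives
\begin{equation}\label{eq:wall}
\dot v+D_*w=O(\delta^{3/5}).
\end{equation}
The function $E_*=cK(v)+D_*W(u)$ is $O(\delta^{2/5})$ at $t_1$, and
\[
\dot E_*=c(e^v-1)(\dot v+D_*w)=O\big(\delta^{3/5}\sqrt{E_*}\big).
\]
So $E_*\le C\delta^{2/5}$ on $[T_1,\hat T]$. In particular, $|v|\le C\delta^{1/5}$ and $e^{-u}\le C\delta^{2/5}$ there. Integrating \eqref{eq:wall} gives $J(\hat T)\le C\delta^{1/5}$. After $\hat T$ we have $\dot u\ge\delta^{1/5}/C$. Since $w\le e^{-u}$, the rest of the integral is also at most $C\delta^{1/5}$.

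\smallskip\noindent
\textbf{Step 3: the limiting system.} For small $|\nu|$, let $(X_\nu,v_\nu)$ solve
\[
\frac{dX_\nu}{dT}=e^{v_\nu},\qquad \frac{dv_\nu}{dT}=-pT-qX_\nu,\qquad X_\nu(0)=0,\quad v_\nu(0)=\nu .
\]
Then $d^2v_\nu/dT^2=-p-qe^{v_\nu}$, so $v_\nu\le\nu-\mu T^2/2$ for all real $T$. This equation has the first integral $\frac12(dv_\nu/dT)^2=p(\nu-v_\nu)+q(e^\nu-e^{v_\nu})$. Substituting $\zeta=\nu-v_\nu$, we find
\[
G(\nu):=X_\nu(\infty)=\int_0^\infty\frac{e^{-\zeta}\,d\zeta}{\sqrt{2p\zeta e^{-2\nu}+2q(1-e^{-\zeta})e^{-\nu}}} .
\]
This is smooth in $(\nu,\kappa)$. Also $G'(0)>0$, because $2p\zeta+q(1-e^{-\zeta})>0$ for $\zeta>0$. We define $\Gamma=m_*G(0)$.

Now take
\[
\nu=v(T_1)+\tfrac12(p+q)T_1^2=O(\delta^{1/5}).
\]
Then $(X,v)$ and $(X_\nu,v_\nu)$ differ by $O(\delta^{3/10})$ at $T_1$. Let $d(T)=\max_{[T_1,T]}|X-X_\nu|$ and $\varepsilon(T)=\delta^{3/10}+J(T)$. Both $e^v$ and $e^{v_\nu}$ are at most $2e^{-\mu T^2/4}$. Integrating \eqref{eq:layer} therefore gives
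\[
|v-v_\nu|\le C\varepsilon(T)+C(1+|T|)\,d(T),\qquad
d(T)\le C\varepsilon(T)+C\int_{T_1}^Te^{-\mu\zeta^2/4}(1+|\zeta|)\,d(\zeta)\,d\zeta .
\]
Since $\varepsilon$ is nondecreasing, Gronwall's inequality yields
\begin{equation}\label{eq:compare}
|X-X_\nu|\le C\varepsilon(T),\qquad |v-v_\nu|\le C(1+|T|)\,\varepsilon(T).
\end{equation}
As $X_\nu(T_2)=G(\nu)+O(\delta)$, we conclude that
\begin{equation}\label{eq:final}
r(t_2)-\rho_\delta=\sqrt\delta\,m_*\big[G'(0)\,\nu+O\big(\delta^{3/10}+J(T_2)\big)\big].
\end{equation}
With Step 2, this completes statement 1.

\smallskip\noindent
\textbf{Step 4: the two phases.} We show that $J(T_2)\le\delta^{3/10}$ in both cases. While $J\le\delta^{3/10}$, \eqref{eq:compare} gives
\begin{equation}\label{eq:vup}
v\le\nu-\mu T^2/2+o(\delta^{1/5}).
\end{equation}

\noindent
\textbf{Case A: $\psi(t_1)\equiv0$.} At $t_1$ we have $v=0$ and $u>u_*$, so $DW(u)\le CA$ by \eqref{eq:min}. Proposition~\ref{prop:waves} gives $u(t_1)\ge\frac\lambda2\delta^{-1/5}$. Also $\nu=\frac12(p+q)\eta^2\delta^{1/5}$, and \eqref{eq:vup} gives $v\le2\nu-\mu T^2/2$. By \eqref{eq:u}, the total decrease of $u$ is at most
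\[
c\,\delta^{-1/2}\int(e^v-1)_+\,dT\le C\delta^{-1/2}\nu^{3/2}\le C\eta^3\delta^{-1/5}.
\]
For small $\eta$, we therefore have $u\ge\frac\lambda4\delta^{-1/5}$ throughout. Hence $J\le\delta$, which closes the continuity argument.

\smallskip\noindent
\textbf{Case B: $\psi(t_1)\equiv-\pi/2$.} At $t_1$ we have $u=u_*$ and $v<0$. Proposition~\ref{prop:waves} and \eqref{eq:min} give $cK(v)=H\ge\eta\delta^{2/5}/C$. So, for small $\eta$,
\[
\nu\le\big(-\sqrt\eta/C+C\eta^2\big)\delta^{1/5}\le-\sqrt\eta\,\delta^{1/5}/(2C).
\]
By \eqref{eq:vup}, $\dot u\ge\sqrt\eta\,\delta^{1/5}/C$. Since $e^{-u(t_1)}\le C\eta\delta^{3/5}$, we get $J\le C\delta^{2/5}$. This closes the continuity argument.

\smallskip
Fix $\eta$ small enough for both cases. Then $\nu\delta^{-1/5}$ is bounded away from zero, and it is positive in Case A and negative in Case B. Statements 2 and 3 follow from \eqref{eq:final}.
\end{proof}

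\subsection{Proof of Proposition~\ref{prop:tail}}

\begin{proof}
Let $t_3=\sigma_3/\delta$. While $\int_{t_2}^ty\,dt\le\delta$, we have $r=r(t_2)+O(\delta)$. Hence $r\le r_c-\frac{k'}2\delta^{7/10}$ and $r=R+o(1)$.

On $[t_2,t_3]$, Proposition~\ref{prop:waves}(2) gives $z_R\le\delta$, so $\dot y/y\le a(z,r)+C\delta$. Since $a_z>0$ and $z$ decreases, Proposition~\ref{prop:last}(1) shows that this is at most $-\sqrt\delta+C\delta<0$. Thus $y\le\delta^3$ on this interval. By \eqref{eq:Delta}, we also have
\[
\frac{\dot y}{y}\le
\begin{cases}
\Delta z-(1-\alpha)\hp R+o(1), & t_2\le t\le t_3,\\
\Delta z-k'\delta^{7/10}/C, & t\ge t_3 .
\end{cases}
\]
Integrate, using $\delta t_2=\sigma^*+o(1)$ and the strict inequality in \eqref{eq:sigma3}. For $t\ge t_3$, this gives
\[
y(t)\le\delta^3\exp\big(-k'\delta^{7/10}(t-t_3)/C\big).
\]
Therefore $\int_{t_2}^ty\,dt=O(\delta^2)$, which closes the continuity argument. The last display then holds for all $t\ge t_3$, and $y(t)\to0$.
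\end{proof}

\begin{thebibliography}{99}

\bibitem[Alkhayuon et~al.(2021)]{alkhayuon2021}
H.~Alkhayuon, R.~C. Tyson, and S.~Wieczorek. Phase tipping: how cyclic ecosystems respond to contemporary climate. \emph{Proceedings of the Royal Society A}, 477:20210059, 2021.

\bibitem[Arnold et~al.(2006)]{arnold2006}
V.~I. Arnold, V.~V. Kozlov, and A.~I. Neishtadt. \emph{Mathematical Aspects of Classical and Celestial Mechanics}. Springer, third edition, 2006.

\bibitem[Espinoza et~al.(2025)]{espinoza2025}
B.~Espinoza, R.~Sanchez, J.~Calvo-Monge, and F.~Sanchez. The nexus between disease surveillance, adaptive human behavior and epidemic containment. arXiv:2503.04527, 2025.

\bibitem[Glaubitz and Fu(2020)]{glaubitz2020}
A.~Glaubitz and F.~Fu. Oscillatory dynamics in the dilemma of social distancing. \emph{Proceedings of the Royal Society A}, 476:20200686, 2020.

\bibitem[Keller(1986)]{keller1986}
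J.~B. Keller. The probability of heads. \emph{American Mathematical Monthly}, 93:191--197, 1986.

\bibitem[Morsky et~al.(2023)]{morsky2023}
B.~Morsky, F.~Magpantay, T.~Day, and E.~Ak\c{c}ay. The impact of threshold decision mechanisms of collective behavior on disease spread. \emph{Proceedings of the National Academy of Sciences}, 120, 2023.

\bibitem[Pagliara et~al.(2018)]{pagliara2018}
R.~Pagliara, B.~Dey, and N.~E. Leonard. Bistability and resurgent epidemics in reinfection models. \emph{IEEE Control Systems Letters}, 2:290--295, 2018.

\bibitem[Pagliara and Leonard(2019)]{pagliara2019}
R.~Pagliara and N.~E. Leonard. Adaptive susceptibility and heterogeneity in contagion models on networks. arXiv:1907.08829, 2019.

\bibitem[Plank et~al.(2026)]{plank2026}
M.~J. Plank, M.~Ryan, L.~Chapman, R.~I. Hickson, T.~House, E.~McBryde, and J.~M. McCaw. How complex behavioural contagion can prevent infectious diseases from becoming endemic. arXiv:2604.10995, 2026.

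\bibitem[Poletti et~al.(2009)]{poletti2009}
P.~Poletti, B.~Caprile, M.~Ajelli, A.~Pugliese, and S.~Merler. Spontaneous behavioural changes in response to epidemics. \emph{Journal of Theoretical Biology}, 260:31--40, 2009.

\bibitem[Sanchez(2026)]{sanchez2026}
F.~Sanchez. When self-protection backfires: adaptive contact behavior expands the endemic basin in an addiction model with nonlinear relapse. arXiv:2607.00421, 2026.

\bibitem[Satapathi et~al.(2022)]{satapathi2022}
A.~Satapathi, N.~K. Dhar, A.~R. Hota, and V.~Srivastava. Coupled evolutionary behavioral and disease dynamics under reinfection risk. arXiv:2209.07348, 2022.

\bibitem[Schaaf(1985)]{schaaf1985}
R.~Schaaf. A class of Hamiltonian systems with increasing periods. \emph{Journal f\"ur die reine und angewandte Mathematik}, 363:96--109, 1985.

\bibitem[Schecter(2020)]{schecter2020}
S.~Schecter. Geometric singular perturbation theory analysis of an epidemic model with spontaneous human behavioral change. arXiv:2006.09237, 2020.

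\end{thebibliography}

\end{document}
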